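# Sketching and Stacking under Predictor Noise: Sharp Limits for Sums of Sketched Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how well a sum of regressors can predict when each regressor sees one low-dimensional sketch of the predictors. The predictors lie on a fixed compact manifold in $\mathbb R^r$, placed in $\mathbb R^p$ by an unknown isometry and corrupted by $N(0,\tau^2I)$ noise. There are $K$ sketches of dimension $m\ge 2r+2$, chosen without knowledge of the isometry. The component functions are arbitrary and jointly optimized, so the class contains the predictive mean of stacked sketched Gaussian processes. All results concern population squared error, and the lower bounds hold at every sample size. With $L=\lceil1+\log K\rceil$, the optimal worst-case error over bounded Lipschitz regression functions has order
$$\min\Big\{1,\ \tau^2+L^{-2}\log^2\Big(1+\sqrt{p\tau^2L/(m+L)}\Big)\Big\}.$$
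Gaussian sketches achieve this bound on every such manifold, and no oblivious design improves on it on cylinders such as the swiss roll. Thus stacking can gain only logarithmically in $K$ there, whereas concatenating the same sketches gains a factor $K$, down to a floor of order $\tau^2$. We also find the exact limiting error for every square-integrable regression function when $m\to\infty$, $\tau\to0$, $p\tau^2/m\to\infty$ and $K\sim\kappa(p\tau^2/m)^\ell$. In this limit Gaussian sketches are optimal among oblivious designs, including the constant.

## 1 Introduction

We study the approximation limits of regression by sketching and stacking. Gailliot, Kal, Peng and Guhaniyogi [1] compress a screened predictor vector with $K$ random matrices, fit a Gaussian process (GP) to each compressed vector, and combine the fits by predictive stacking [2]. They call the method SkGP. Their consistency argument for noisy manifolds uses the condition that the predictor noise tends to zero in Euclidean norm. Their experiments show a loss of accuracy at higher noise levels. How much of this loss could be recovered by better base learners, better weights, better sketching matrices or more sketches?

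We work in the model of their simulations,
$$x=Uv+\tau g,\qquad y=h(v)+\epsilon. \tag{1}$$
Here $v$ has a compactly supported law $\mu$ on $\mathbb R^r$, typically carried by a manifold. The matrix $U\in\mathbb R^{p\times r}$ has orthonormal columns, $\tau>0$, $g\sim N(0,I_p)$, and $\epsilon$ is centered. The variables $v,g,\epsilon$ are independent. Whatever the training sample, the point prediction of SkGP has the form
$$F(x)=\sum_{k=1}^K f_k(P_kx),\qquad P_k\in\mathbb R^{m\times p}. \tag{2}$$
We find the order of the smallest error that such a function can have, simultaneously in $p,m,K$ and $\tau$, for the Lipschitz class and manifolds described in the abstract. The obstruction is not a lack of information, since $K\ge p/m$ generic sketches determine $x$. It comes from the additive form (2).

One line of earlier work gives positive results. GP regression adapts to a manifold [3], and this extends to compressed predictors [4]. Ensembles of random projections have been developed for classification [5] and for jointly trained additive GPs [6]. These works do not give lower bounds for the class (2) in model (1).

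A second line quantifies what a sketch loses. Random compression shrinks signal and isotropic noise by the same factor, an effect known as noise folding [7]. The bias of averaged compressed linear regression is analyzed in [8, 9]. Sao [10] computes how much of a function of a Gaussian distance survives a projection. These analyses concern linear models or distance recovery.

A third line proves lower bounds for random features by counting dimensions [11, 12]. Wang [13] gives exact bounds of this kind for label-independent spans of finite rank under spiked Gaussian covariates. The class (2) is infinite-dimensional even for $K=1$, so these bounds do not apply to it. Sharp rates for sums of ridge functions with freely chosen directions [14] concern a fixed dimension and noiseless inputs.

The closest result is due to Ghorbani, Mei, Misiakiewicz and Montanari [15]. In a spiked covariates model, they show that random features with a fixed smooth activation and i.i.d. weights asymptotically fit a polynomial of degree $\ell$ when their number lies polynomially far inside $(d_{\rm eff}^{\ell},d_{\rm eff}^{\ell+1})$. Here $d_{\rm eff}$ is an effective dimension. Transitions between degrees are known for random features on isotropic data [16]. The signal dimension in [15] grows, while ours is fixed. In other respects we go further in three ways. **First**, each $f_k$ is an arbitrary function of $m$ variables, and the lower bound covers every oblivious design. **Second**, the bounds are non-asymptotic and give the sharp Lipschitz rate for all $K$, from one sketch to exponentially many. **Third**, we compute the limit at the transition between two degrees and show that no oblivious design improves on it.

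Section 2 states the results, Section 3 applies them to SkGP, and Section 4 lists what remains open. Proofs are in the Appendix.

### 1.1 The Swiss Roll and the Torus

Both examples in [1] have $r=3$. In the swiss roll, $v=(o_1\cos o_1,\,o_2,\,o_1\sin o_1)$ with independent uniform $o_1,o_2$, and $h=\sin(\pi o_1/2)+o_2^2$. On the torus, $h=v_2^2+\sin(\pi v_3/2)$.

We call $\mu$ *cylindrical* if one coordinate of $v$ is uniform on an interval and independent of the others. The swiss roll is cylindrical. This property is used only for worst-case lower bounds. The results for a fixed $h$ apply to every $\mu$.

## 2 Our Approach: The Best Possible Stack

Throughout, $p\ge2r+2$ and $1\le m\le p$. Positive constants $c,C$ depend only on $r$ and $\mu$ and may change between lines. Tensors carry the Euclidean norm, $\nabla^j$ is the tensor of all $j$th partial derivatives, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$.

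### 2.1 Choice of the Sketching Matrices

Only the row space of a sketch matters in (2), so we take each $P_k$ to have orthonormal rows. An *oblivious design* is any joint law of $P=(P_1,\dots,P_K)$ that does not depend on $U$. The matrices may be deterministic or dependent. The *Gaussian design* orthonormalizes independent Gaussian matrices, as in [1]. Screening is treated in Section 3.3.

### 2.2 Stacks and Their Risk

Define
$$R(F)=\mathbb E\{F(x)-h(v)\}^2,\qquad R^*(P,U)=\inf_F R(F),$$
where the infimum is over all sums (2) with square-integrable terms. Thus $R(F)$ is the mean squared prediction error less the variance of $\epsilon$. The functions $f_k$ may depend on $P,U,\mu,h$ and $\tau$. Hence $R^*$ bounds the error of every method whose output has the form (2), for any sample size and any signed weights.

Write $\bar R(h)=\mathbb E R^*(P,U)$, where $U$ is uniformly distributed and independent of $P$. A lower bound on $\bar R(h)$ is also a lower bound for the worst fixed $U$. For the Gaussian design we write $\bar R_G(h)$. By rotation invariance, it equals $\mathbb E_PR^*(P,U)$ for every fixed $U$.

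For positive weights $\beta=(\beta_j)_{j\ge1}$, let
$$J_\beta(h)=\inf_M\Big\{\|h-M\|_\mu^2+\sum_{j\ge1}\frac{\beta_j}{j!}\|\nabla^jM\|_\mu^2\Big\}, \tag{3}$$
where $M$ ranges over real polynomials on $\mathbb R^r$.

### 2.3 Theoretical Analysis

Put $s^2=p\tau^2/m$. The analysis reduces the problem in $\mathbb R^p$ to the smoothing problem (3) in $\mathbb R^r$, in two steps.

**(A)** Under any oblivious design, a stack pays a variance of at least about $s^{2j}/K$ per unit of $\|\nabla^jM\|^2_\mu/j!$, where $M$ is its conditional mean given $v$.

**(B)** Under the Gaussian design, some stack pays about this much.

Step (A) rests on the following lemma. Let
$$\rho_j=\left(\frac{\sqrt{m+j}+\tfrac12\sqrt{rj}}{\sqrt p-\sqrt r}\right)^2 .$$

**Lemma 2.1.** *Let $E_1,\dots,E_K$ be any $m$-dimensional subspaces of $\mathbb R^p$. Let $\Pi_j$ be the orthogonal projection onto $V_j=\sum_k\mathrm{Sym}^j(E_k)$, where $\mathrm{Sym}^j$ denotes symmetric tensors of order $j\ge1$. For uniform $U$ and every $a\in\mathrm{Sym}^j(\mathbb R^r)$,*
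$$\mathbb E\|\Pi_jU^{\otimes j}a\|^2\le K\rho_j^{\,j}\,\|a\|^2 .$$

No near-orthogonality of the subspaces is assumed. The difficulty is that $U^{\otimes j}a$ has large trace components, which a cleverly arranged family of sketches might capture. We rule this out using the fact that the spaces $V_j$ are closed under differentiation. The same fact underlies catalecticant bounds on tensor rank [17].

**Theorem 2.2 (Every design).** *For every oblivious design, every $\mu$ and every $h\in L^2(\mu)$,*
$$\bar R(h)\ge J_{\underline\beta}(h),\qquad \underline\beta_j=\tau^{2j}\max\Big\{1,\frac1{K\rho_j^{\,j}}\Big\}.$$

This is a variance bound in the spirit of Bhattacharyya [18], restricted to estimators of the form (2).

For (B), let $A=U^TP_1^TP_1U$, and let $\bar R_1(h)$ denote $\bar R_G(h)$ for $K=1$.

**Theorem 2.3 (Gaussian design).** *Let $m\ge2r+2$ and $b=\lfloor m/r\rfloor-1$. Let $\lambda>0$ be such that $\gamma=\Pr(A\succeq\lambda I)>0$. For every $\mu$ and every $h\in L^2(\mu)$,*
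$$\bar R_G(h)\le J_{\overline\beta}(h)+(1-\gamma)^{K-1}\bar R_1(h),\qquad 
\overline\beta_j=\tau^{2j}\Big\{1+\frac{1+2^j/b}{K\gamma\lambda^j}\Big(1+\frac3{K\gamma}\Big)\Big\}.$$

The construction adapts the complex-variable correction for measurement error [19, 20]. In our setting the errors of different sketches are dependent, because they share the vector $g$. We therefore take the imaginary noise from signal-free coordinates of the same sketch. This cancels the bias exactly, on average over the sketch.

We now evaluate the two bounds. Let $\mathcal H$ be the class of 1-Lipschitz functions $h:\mathbb R^r\to[-1,1]$, and set
$$L=\lceil1+\log K\rceil,\qquad \sigma^2=\frac{p\tau^2}{m+L},\qquad \delta=\frac{\log(1+\sigma\sqrt L)}{L}.$$

**Theorem 2.4 (Sharp rate).** *The following hold for all $p,K$ and $\tau$.*

*(i) For every $\mu$ and every $m\ge2r+2$,*
$$\sup_{h\in\mathcal H}\bar R_G(h)\le C\min\{1,\tau^2+\delta^2\}.$$

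*(ii) If $\mu$ is cylindrical and $m\ge1$, there is $h\in\mathcal H$ such that every oblivious design satisfies*
$$\bar R(h)\ge c\min\{1,\tau^2+\delta^2\}.$$

The logarithms resemble those in Gaussian errors-in-variables regression [21] and in the estimation of nonsmooth functionals by Hermite polynomials [22]. Here the number of sketches takes the role of the sample size.

For a fixed regression function we can identify the limit exactly. Let $\mathcal P_\ell$ be the polynomials of degree at most $\ell$ on $\mathbb R^r$.

**Theorem 2.5 (Exact limit).** *Fix $\mu$, $h\in L^2(\mu)$ and an integer $\ell\ge0$. Let $(p,m,K,\tau)$ vary so that $K/s^{2\ell+2}\to0$.*

*(i) Every sequence of oblivious designs satisfies $\liminf\bar R(h)\ge\inf_{M\in\mathcal P_\ell}\|h-M\|_\mu^2$.*

*(ii) Suppose also that $\ell\ge1$, $m\to\infty$, $\tau\to0$ and $K/s^{2\ell}\to\kappa\in(0,\infty]$. Then*
$$\bar R_G(h)\to\Lambda:=\inf_{M\in\mathcal P_\ell}\Big\{\|h-M\|_\mu^2+\frac{\|\nabla^\ell M\|^2}{\kappa\,\ell!}\Big\},$$
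*and every sequence of oblivious designs satisfies $\liminf\bar R(h)\ge\Lambda$.*

In this regime the best stack is a polynomial regression on the latent point, with a ridge penalty on the top degree. Each additional degree multiplies the required number of sketches by $s^2$.

## 3 Consequences for Sketched Gaussian Process Regression

### 3.1 Sensitivity to the Noise Level

**Corollary 3.1.** *Let $\mu$ be cylindrical and $m\ge2r+2$. Along a sequence of values $(p,m,K,\tau)$, there are oblivious designs with $\sup_{h\in\mathcal H}\bar R(h)\to0$ if and only if*
$$\tau\to0\qquad\text{and}\qquad \frac{\log(1+p\tau^2/m)}{\log(eK)}\to0 .$$
*In that case the Gaussian design has this property.*

For Gaussian noise, the vanishing-norm condition used in [1] requires $p\tau^2\to0$. The corollary gives the furthest it could be relaxed by any method with output (2). For bounded $K$ the limit is $p\tau^2=o(m)$. For growing $K$ it is $p\tau^2\le mK^{o(1)}$, together with $\tau\to0$.

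### 3.2 Effect of Stacking

Concatenating $K$ Gaussian sketches gives one sketch of dimension $\min(p,mK)$. By (8) below, its best risk over $\mathcal H$ is at most $C(\tau^2+s^2/K)$. Compare this with the best stack on a cylinder.

- If $L\le m$ and $s^2L\le1$, the best stack has worst-case risk of order $\min\{1,\tau^2+s^2/L\}$.
- If $\tau\to0$, $s\to\infty$ and $K\sim s^{B}$ for a fixed $B>2$, then $\delta\to1/B$. The best stack stalls at order $B^{-2}$, while the risk after concatenation tends to zero.

The second effect occurs for the two regression functions of Section 1.1. On the swiss roll, a polynomial in $v$ is an exponential polynomial in $o_1$ with integer frequencies, so it cannot produce $\sin(\pi o_1/2)$. On a meridian of the torus, a polynomial in $v$ is a trigonometric polynomial, which $\sin(\frac\pi2\sin\theta)$ is not. By analyticity, neither function equals a polynomial $\mu$-almost everywhere when $\mu$ has a density on the surface. Theorem 2.5(i) then shows that, as $s\to\infty$, no stack of polynomially many (in $s$) oblivious sketches is consistent in either example.

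Interactions of bounded order do not remove this barrier. A sum of functions of $t$ sketches each has the form (2) for an oblivious design with $\binom Kt$ sketches of dimension $\min(p,tm)$.

### 3.3 Effect of Screening

**Corollary 3.2.** *Suppose any rule selects a set $\mathcal I$ of $q\ge\max(m,2r+2)$ coordinates from the training data, with $q$ fixed. Suppose Gaussian sketches, independent of those data, are then applied to $x_{\mathcal I}$. For every fixed $U$, the lower bounds in Theorems 2.2, 2.4 and 2.5 hold for the expected test risk, with $p$ replaced by $q$.*

This covers the full SkGP pipeline. Even if screening retains every informative coordinate, the same limits apply with $s^2=q\tau^2/m$.

## 4 Conclusion and Future Work

In model (1), the accuracy available to a stack is governed by a smoothing problem in the latent space. Its solution shows that the additive form (2), however it is trained, makes poor use of additional sketches, and that redesigning oblivious sketches does not help.

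Our upper bounds are population statements about jointly optimized components. We do not claim that separately trained GPs with simplex weights attain them, and we do not determine the sample size needed to approach them. Other open cases are growing $r$, anisotropic noise, upper bounds for $m<2r+2$, and losses on the whole predictive distribution.

## Appendix

### Proof of Lemma 2.1

For $0\le2i\le j$, let $\mathrm{tr}^i$ contract the first $i$ slots of a tensor with the next $i$ slots. We claim that, for an orthonormal basis $\{T\}$ of $V_j$,
$$\sum_T\|\mathrm{tr}^iT\|^2\le\dim V_{j-i}\le K\frac{(m+j)^{j-i}}{(j-i)!}. \tag{4}$$
The left side is the squared Hilbert–Schmidt norm of $\mathrm{tr}^i$ restricted to $V_j$. Since $\mathrm{Sym}^j(E_k)\subset(\mathbb R^p)^{\otimes i}\otimes\mathrm{Sym}^{j-i}(E_k)$, we have
$$V_j\subset(\mathbb R^p)^{\otimes i}\otimes V_{j-i}.$$
The larger space has the orthonormal basis $e_\alpha\otimes T'$, where $\alpha\in\{1,\dots,p\}^i$ and $T'$ runs over an orthonormal basis of $V_{j-i}$. The tensor $\mathrm{tr}^i(e_\alpha\otimes T')$ is the slice $T'(\alpha,\cdot)$. The squared norms of these slices sum over $\alpha$ to one. So the squared Hilbert–Schmidt norm on the larger space equals $\dim V_{j-i}$, which gives the first inequality. The second follows from $\dim\mathrm{Sym}^n(E_k)=\binom{m+n-1}n$.

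Let $G$ be a $p\times r$ standard Gaussian matrix and let $a'\in\mathrm{Sym}^j(\mathbb R^r)$. Wick's formula gives, for symmetric $T$,
$$\mathbb E\langle T,G^{\otimes j}a'\rangle^2=\sum_{2i\le j}n_{j,i}\,\|\mathrm{tr}^iT\|^2\,\|\mathrm{tr}^ia'\|^2,\qquad n_{j,i}=\frac{j!^2}{4^i\,i!^2\,(j-2i)!}.$$
Here $n_{j,i}$ counts the pairings of two groups of $j$ slots with $i$ pairs inside each group. By Cauchy–Schwarz, $\|\mathrm{tr}^ia'\|^2\le r^i\|a'\|^2$. Also
$$\frac{n_{j,i}}{(j-i)!}=4^{-i}\binom ji^2\frac{(j-i)!}{(j-2i)!}\le\binom ji^2\Big(\frac j4\Big)^i .$$
Summing over the basis and using (4),
$$\mathbb E\|\Pi_jG^{\otimes j}a'\|^2\le K\|a'\|^2\sum_i\binom ji^2\Big(\frac{rj}4\Big)^i(m+j)^{j-i}\le K\|a'\|^2\Big(\sqrt{m+j}+\tfrac12\sqrt{rj}\Big)^{2j}.$$

Write $G=US^{1/2}$, with $U$ uniform and independent of $S=G^TG$, and put $\Omega=\mathbb E(S^{1/2})^{\otimes j}$. Gordon's inequality [23, Theorem II.13] states that the smallest singular value of $G$ has mean at least $\sqrt p-\sqrt r$. By Jensen's inequality, $\Omega\succeq(\sqrt p-\sqrt r)^jI$. The operator $\Omega$ preserves symmetric tensors, so we may take $a'=\Omega^{-1}a$. Then $\mathbb E[G^{\otimes j}a'\mid U]=U^{\otimes j}a$, and conditional Jensen completes the proof. ∎

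### Proof of Theorem 2.2

For a polynomial $F$, let $\tilde F(x)=\mathbb EF(x+\tau g)=e^{\tau^2\Delta/2}F(x)$, where $\Delta$ is the Laplacian. The map $F\mapsto\tilde F$ is a bijection on polynomials, and it maps the polynomials in $P_kx$ onto themselves. By Gaussian integration by parts, the $j$th Hermite coefficient of $g\mapsto F(x+\tau g)$ is $\tau^j\nabla^j\tilde F(x)$. Parseval's identity gives
$$R(F)=\int\Big[\{h(v)-\tilde F(Uv)\}^2+\sum_{j\ge1}\frac{\tau^{2j}}{j!}\|\nabla^j\tilde F(Uv)\|^2\Big]d\mu(v). \tag{5}$$

The law of $P_kx$ has all exponential moments, so polynomials are dense in its $L^2$ space. Enumerate the tuples $(f_1,\dots,f_K)$ of polynomials with rational coefficients, starting with zero. Given $(P,U)$, let $F$ be the best stack among the first $n$ tuples. As $n\to\infty$, $R(F)$ decreases to $R^*$ and is bounded by $\|h\|_\mu^2$. It therefore suffices to bound $\mathbb ER(F)$ for fixed $n$.

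The random polynomial $M(v)=\tilde F(Uv)$ has bounded degree and bounded coefficients. Hence $\bar M=\mathbb EM$ is a polynomial, and
$$\mathbb E\|h-M\|_\mu^2\ge\|h-\bar M\|_\mu^2 .$$
Let $E_k$ be the row space of $P_k$. Then $T_j(v)=\nabla^j\tilde F(Uv)$ belongs to $V_j$. For every nonrandom symmetric $a$ of unit norm,
$$\langle a,\nabla^j\bar M(v)\rangle=\mathbb E\langle U^{\otimes j}a,T_j(v)\rangle=\mathbb E\langle\Pi_jU^{\otimes j}a,T_j(v)\rangle .$$
Apply Cauchy–Schwarz, Lemma 2.1 conditionally on $P$, and the bound $\|\Pi_jU^{\otimes j}a\|\le1$. Maximizing over $a$ gives
$$\|\nabla^j\bar M(v)\|^2\le\min\{1,K\rho_j^{\,j}\}\,\mathbb E\|T_j(v)\|^2 .$$
Substitution in (5) yields $\mathbb ER(F)\ge J_{\underline\beta}(h)$. ∎

### Proof of Theorem 2.3

Fix $U$ and a real polynomial $M$. Let $U^\perp$ be the orthogonal complement of the range of $U$.

*One sketch.* Let $E$ be the row space of $P_1$. The matrix $A$ is almost surely invertible, and $A\preceq I$. Put
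$$B=P_1^TP_1UA^{-1},\qquad X=B-U,\qquad\Sigma=A^{-1}-I .$$
Then $B^TU=I$ and $B^TB=A^{-1}$. The columns of $X$ lie in $U^\perp$, and $X^TX=\Sigma$.

The space $E\cap U^\perp$ has dimension $m-r$ and is orthogonal to the columns of $B$, $U$ and $X$. Choose $br$ orthonormal vectors in it uniformly at random, and group them into $p\times r$ matrices $W_1,\dots,W_b$. Set
$$Y_l=W_l\Sigma^{1/2},\qquad Z_l=B+\mathrm iY_l=U+X+\mathrm iY_l .$$
The real and imaginary parts of $Z_l$ have columns in $E$, so $M(Z_l^Tx)$ depends only on $P_1x$. Moreover,
$$Z_l^TU=I,\qquad Z_l^*Z_{l'}=A^{-1}+\mathbf 1_{\{l=l'\}}\Sigma . \tag{6}$$

Given $A$, the matrix $(X,Y_l)$ has columns in $U^\perp$ and Gram matrix $\mathrm{diag}(\Sigma,\Sigma)$. Its conditional law is invariant under the orthogonal group of $U^\perp$. Matrices with this Gram matrix form a single orbit of that group, and the orbit carries a unique invariant probability measure. Multiplying $X+\mathrm iY_l$ by $e^{\mathrm i\theta}$ preserves the orbit and commutes with the group. It therefore preserves the conditional law. Expanding the tensor power and averaging over $\theta$, we obtain $\mathbb E[Z_l^{\otimes j}\mid A]=U^{\otimes j}$.

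Let $\Psi_j=b^{-1}\sum_l\mathrm{Re}\,Z_l^{\otimes j}$. On the event $A\succeq\lambda I$, (6) gives, for real $a$,
$$\mathbb E[\Psi_j\mid A]=U^{\otimes j},\qquad 
\|\Psi_ja\|^2\le\frac1{b^2}\sum_{l,l'}\langle a,(Z_l^*Z_{l'})^{\otimes j}a\rangle\le\frac{1+2^j/b}{\lambda^j}\|a\|^2 . \tag{7}$$

*The stack.* Carry out this construction independently for each $k$. Call $k$ good if $A_k\succeq\lambda I$, and let $N\sim\mathrm{Bin}(K,\gamma)$ be the number of good indices. If $N\ge1$, define the stack $F$ by
$$\tilde F(x)=\frac1{Nb}\sum_{k\text{ good}}\sum_{l=1}^b\mathrm{Re}\,M(Z_{k,l}^Tx).$$
Then $\tilde F(Uv)=M(v)$ and
$$\nabla^j\tilde F(Uv)=N^{-1}\sum_{k\text{ good}}\Psi_{k,j}\nabla^jM(v).$$
Given $A_1,\dots,A_K$, the summands are independent. By (7),
$$\mathbb E\big[\|\nabla^j\tilde F(Uv)\|^2\mid A_1,\dots,A_K\big]\le\Big(1+\frac{1+2^j/b}{N\lambda^j}\Big)\|\nabla^jM(v)\|^2 .$$
For $N\ge1$ we have $\frac1N\le\frac1{N+1}+\frac3{(N+1)(N+2)}$. Hence $\mathbb E[N^{-1};N\ge1]\le(K\gamma)^{-1}+3(K\gamma)^{-2}$. Using (5) and minimizing over $M$ gives $\mathbb E[R^*;N\ge1]\le J_{\overline\beta}(h)$.

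If $N=0$, use the first sketch alone. This event implies that sketches $2,\dots,K$ are not good, which has probability $(1-\gamma)^{K-1}$ and is independent of $P_1$. This gives the remaining term. ∎

### Proof of Theorem 2.4

Put $z=\sigma\sqrt L$, and note that $e^{L-2}\le K\le e^L$. Let $D\ge1$ bound both the diameter of the support of $\mu$ and the norms of its points.

**Part (i).** *Step 1: Wishart estimates.* The matrix $A$ has the law of $S^{-1/2}S_1S^{-1/2}$. Here $S=S_1+S_2$, and $S_1,S_2$ are independent $r\times r$ Wishart matrices with $m$ and $p-m$ degrees of freedom. Since $\mathbb ES_1^{-1}=I/(m-r-1)$ and $m\ge2r+2$,
$$\mathbb E\,\mathrm{tr}A^{-1}=r+\frac{r(p-m)}{m-r-1}\le \frac{2rp}m .$$
The predictors $0$ and $h(B^Tx)=h(v+\tau B^Tg)$ show that
$$\bar R_1(h)\le\min\{1,\,2rp\tau^2/m\}\qquad(h\in\mathcal H). \tag{8}$$

By Markov's inequality, each of the events $S_2\preceq2rpI$ and $S_1\succeq\frac m{4r}I$ has probability at least $1/2$.

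Next write $S_1=G_1^TG_1$ with $G_1$ Gaussian, and let $t^2=L/(2r)$. If the top $r\times r$ block of $G_1$ is within Frobenius distance one of $(t+1)I$, then $S_1\succeq t^2I$. This event has probability at least
$$c\exp\{-(\sqrt r(t+1)+1)^2/2\}\ge ce^{-rt^2}=ce^{-L/2}.$$
Hence $S_1\succeq\frac{\max(m,L)}{4r}I$ with probability at least $ce^{-L/2}$.

If $S_1\succeq uI$ and $S_2\preceq u'I$, then $A\succeq\frac u{u+u'}I$. So we may take $\lambda=c\min\{1,(m+L)/p\}$ in Theorem 2.3, with $\gamma\ge cK^{-1/2}$. This gives
$$\overline\beta_j\le(C\tau^2)^j+e^{-L/2}(C\sigma^2)^j . \tag{9}$$
Also $(1-\gamma)^{K-1}\le C/L^2$. By (8) and $p\tau^2/m\le2z^2$, we have $\bar R_1(h)\le C\log^2(1+z)$. The second term in Theorem 2.3 is therefore at most $C\delta^2$.

*Step 2: polynomial approximation.* For $h\in\mathcal H$ and $\omega\ge1$, we construct a polynomial $M$ of degree at most $n$, with $n\le C\omega$, such that on the support of $\mu$
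$$|h-M|\le C/\omega,\qquad\|\nabla^jM\|\le C\omega^{-1}(C\omega)^j\quad(j\ge1). \tag{10}$$
Let $\psi$ be a real Schwartz function of integral one whose Fourier transform is supported in the unit ball. Put $H=h*\omega^r\psi(\omega\,\cdot)$. Then $|H-h|\le C/\omega$, and the first derivatives of $H$ are bounded by $C$.

Bernstein's inequality states that differentiating a bounded function with spectrum in $[-\omega,\omega]$ multiplies its supremum by at most $\omega$. It gives $\|\nabla^jH\|\le C\omega^{-1}(\sqrt r\omega)^j$ everywhere, for $j\ge1$.

Let $M$ be the Taylor polynomial of $H$ at zero of degree $n=\lceil2e\sqrt rD\omega\rceil$. For $0\le j\le n$ and $i=n+1-j$, Taylor's theorem gives, on the ball of radius $D$,
$$\|\nabla^j(H-M)\|\le C\omega^{-1}(\sqrt r\omega)^j\,\frac{(\sqrt rD\omega)^i}{i!}.$$
The last fraction is at most one if $j\le n/2$. Otherwise it is at most $e^{\sqrt rD\omega}\le e^j$. This proves (10).

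*Step 3: choice of $\omega$.* Let $\omega=c_0/(\tau+\delta)$, where $c_0\le1$ is a small constant. If $\omega<1$, the bound $\bar R_G(h)\le1$ suffices. Otherwise (9) and (10) give
$$J_{\overline\beta}(h)\le\frac C{\omega^2}\Big[e^{C\tau^2\omega^2}+e^{-L/2}\sum_{j\le n}\frac{(C\sigma^2\omega^2)^j}{j!}\Big].$$
For $\zeta\ge1$ and $u\ge0$, we have $\sum_{j\le n}u^j/j!\le\zeta^ne^{u/\zeta}$. Take $\zeta=(1+z)^2$. Since $\omega\le c_0L/\log(1+z)$ and $\log(1+z)\ge z/(1+z)$,
$$n\log\zeta\le Cc_0L,\qquad \sigma^2\omega^2/\zeta\le c_0^2L .$$
For small $c_0$ the sum is at most $e^{L/2}$. Also $\tau\omega\le1$. Hence $J_{\overline\beta}(h)\le C\omega^{-2}$, which proves (i).

**Part (ii).** *Step 1: a Taylor bound.* For a polynomial $M$ and an integer $n\ge1$, let $M_v$ be its Taylor polynomial at $v$ of degree $n-1$. Define
$$\mathrm{pen}(v)=\sum_{j\ge1}\frac{\underline\beta_j}{j!}\|\nabla^jM(v)\|^2,\qquad\Theta(t,n)=\sum_{j\ge n}\frac{t^{2j}}{j!\,\underline\beta_j}.$$
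By Cauchy–Schwarz,
$$|M(w)-M_v(w)|^2\le\Theta(t,n)\,\mathrm{pen}(v)\qquad\text{if }\|w-v\|\le t. \tag{11}$$
Since $\rho_j\le C(m+j)/p$ and $j!\ge(j/e)^j$, there is $C_1\ge1$, depending only on $r$, such that
$$\Theta(t,n)\le K\sum_{j\ge n}\Big\{\frac{C_1t^2(m+j)}{j\,p\tau^2}\Big\}^j . \tag{12}$$

*Step 2: an oscillating target.* We claim that if $0<t\le1$ and $\Theta(t,n)\le2$, then $J_{\underline\beta}(h)\ge c(t/n)^2$ for some $h\in\mathcal H$.

Let the cylindrical coordinate $u$ be uniform on $[u_0,u_0+d]$. Divide this interval into equal pieces of length $t'=d/\lceil d/t\rceil$, so that $ct\le t'\le t$. Take
$$h=\varepsilon\sin\{(u-u_0)/\varepsilon\},\qquad\varepsilon=t'/(4\pi n).$$
Each piece contains $2n$ full periods.

Fix the other coordinates and a piece $I$. A polynomial of degree less than $n$ keeps one sign on more than $n$ of these periods. On half of each such period, $h$ has the opposite sign. The mean squared distance from the polynomial to $h$ on $I$ is therefore at least $\varepsilon^2/8$.

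Apply this to $M_v$ for $v$ on the segment $I$, and use (11):
$$\frac{\varepsilon^2}8\le\frac2{t'}\int_I(h-M)^2\,du+4\,\mathrm{pen}(v).$$
Average over $v\in I$, over the pieces and over the other coordinates. This gives $J_{\underline\beta}(h)\ge\varepsilon^2/32$, as claimed.

*Step 3: choice of $(t,n)$.* First take $n=1$ and $t=\min(1,\tau)$. Since $\underline\beta_j\ge\tau^{2j}$, we have $\Theta\le e-1$. This gives the lower bound $c\min(1,\tau^2)$.

For $n\le L$, (12) implies
$$\Theta(t,n)\le e^L\sum_{j\ge n}\{C_1t^2/(n\sigma^2)\}^j .$$
Choose $z_0\ge e$ such that $z/\log z\ge C_1$ for all $z\ge z_0$.

- If $z\le z_0$, take $n=L$ and $t=\min\{1,z/\sqrt{eC_1}\}$. The ratio of the series is at most $1/e$, so $\Theta\le2$. Also $t/n\ge c\delta$.
- If $z>z_0$, take $t=1$ and $n=\lceil L/\log z\rceil\le L$. Then $n\sigma^2\ge z^2/\log z\ge C_1z$, so $\Theta\le2e^Lz^{-n}\le2$. Also $t/n\ge c\min(1,\delta)$.

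Take the harder of the two resulting functions and apply Theorem 2.2. ∎

### Proof of Theorem 2.5

The hypothesis forces $s\to\infty$. Since $(m+j)/j\le2m$, (12) gives
$$\Theta:=\Theta(D,\ell+1)\le K\sum_{j>\ell}(2C_1D^2/s^2)^j\to0 .$$
In the infimum defining $J_{\underline\beta}(h)$, we may restrict to polynomials $M$ whose objective value $Q$ is at most $\|h\|_\mu^2$. Let $M_v$ have degree $\ell$, and set $M^\circ=\int M_v\,d\mu(v)\in\mathcal P_\ell$. By (11) and Jensen's inequality,
$$\|M-M^\circ\|_\mu^2\le\Theta\|h\|_\mu^2 .$$
Thus $\|h-M\|_\mu^2\ge\|h-M^\circ\|_\mu^2-o(1)$, uniformly over such $M$. With Theorem 2.2, this proves (i).

For (ii), $\nabla^\ell M^\circ=\int\nabla^\ell M\,d\mu$, so $\|\nabla^\ell M^\circ\|\le\|\nabla^\ell M\|_\mu$. Therefore
$$Q\ge\|h-M^\circ\|_\mu^2+\frac{\underline\beta_\ell}{\ell!}\|\nabla^\ell M^\circ\|^2-o(1).$$
As $m\to\infty$, we have $\rho_\ell\sim m/p$, so $\liminf\underline\beta_\ell\ge1/\kappa$. Hence $\liminf\bar R(h)\ge\Lambda$.

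For the upper bound, fix $M\in\mathcal P_\ell$ and $\varepsilon\in(0,1)$, and take $\lambda=(1-\varepsilon)m/p$. In the Wishart representation of $A$, both $S_1/m$ and $S/p$ tend to $I$ in probability. Thus $\gamma\to1$. Also $K\to\infty$ and $b\to\infty$. For $j\le\ell$,
$$\overline\beta_j=\tau^{2j}+\{1+o(1)\}\frac{s^{2j}}{K(1-\varepsilon)^j}.$$
This tends to zero for $j<\ell$ and to $(1-\varepsilon)^{-\ell}/\kappa$ for $j=\ell$. The second term in Theorem 2.3 vanishes because $\bar R_1(h)\le\|h\|_\mu^2$. Let $\varepsilon\to0$ and minimize over $M$. ∎

### Proof of Corollary 3.1

By Theorem 2.4, the condition is $\tau\to0$ and $\delta\to0$. We have $s^2/2\le z^2\le Ls^2$, so $\delta\to0$ implies $\log(1+s^2)/L\to0$.

Conversely, assume the latter. Along a subsequence with $L$ bounded, $s\to0$ and hence $\delta\to0$. Along a subsequence with $L\to\infty$, we have $\delta\le\{\log(1+s)+\frac12\log L\}/L\to0$. ∎

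### Proof of Corollary 3.2

Condition on the training data. An independent test point satisfies $x_{\mathcal I}=U_{\mathcal I}v+\tau g_{\mathcal I}$. By polar decomposition, $U_{\mathcal I}=U_0\Xi$, where $U_0\in\mathbb R^{q\times r}$ has orthonormal columns and $\|\Xi\|_{\rm op}\le1$.

The sketches are rotation invariant and independent of the data. We may therefore replace $U_0$ by a uniform matrix without changing $\mathbb ER^*$. The proof of Theorem 2.2 now applies in dimension $q$, with Lemma 2.1 used for $\Xi^{\otimes j}a$, whose norm is at most $\|a\|$. The resulting bound does not depend on the training data. The other lower bounds were deduced from Theorem 2.2 alone. ∎
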